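# Top-K Selection with a Per-Item Comparison Budget: Optimal Error Exponents and the Price of Partial Results

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selecting the best K of N items from noisy pairwise comparisons when no item may take part in more than T comparisons. We assume that K is a constant fraction of N, that each answer is independently correct with a known, fixed probability $q\in(1/2,1)$, and that $T\to\infty$ with $T=O(\ln N)$.

We determine the optimal exponent of the selection loss, which is the fraction of the top-K quality that is missed. Up to the point where exact selection becomes possible, the best worst-case loss is $e^{-c_{\rm off}T+o(T)}$, where $c_{\rm off}=-\frac12\ln(4q(1-q))$. Exact selection has a sharp threshold at $(\ln N)/c_{\rm off}$ comparisons per item.

We also determine the best exponent $c_{\rm on}$ that a single algorithm can guarantee at all intermediate budgets. It is the root of an explicit equation. It is strictly smaller than $c_{\rm off}$ for every q, and $c_{\rm off}/c_{\rm on}\to3/2$ as $q\to1$.

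**CCS CONCEPTS:** Information systems → Learning to rank; Theory of computation → Sorting and searching.

**KEYWORDS:** top-K selection, noisy comparison, anytime algorithm, fragile complexity, error exponent.

## 1 INTRODUCTION

In many selection tasks the items themselves limit the work that can be done. An applicant attends only so many interviews, and a contestant plays only so many games. Algorithms that minimize the total number of comparisons ignore this limit, and typically compare a few pivots with almost everything else.

The BetaTopK algorithm of Liang and de Alfaro [12] spreads its work evenly. Each iteration gives every remaining item h comparisons, and the algorithm can be interrupted to obtain a partial result. Its authors measure a result by the fraction of quality it loses. They analyze the total number of comparisons and study the loss by simulation. This leaves two questions. How small can the loss be after a given number of comparisons per item? And does offering partial results cost anything?

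We answer both at the level of exact exponents. Suppose we could ask the crowd T times whether a given item belongs to the top K. A majority vote would err with probability $e^{-c_{\rm off}T+o(T)}$ [6]. Comparisons appear much weaker than such questions. The opponent must lie between the item and the unknown boundary, and it spends its own budget in the process. We show that these obstacles cost nothing in the exponent when only the final result matters, and that they have a definite cost when partial results are required.

For fixed known q, for K a constant fraction of N, and for $T\to\infty$ with $T=O(\ln N)$, our contributions are the following.

- We give an algorithm, LadderTopK, whose loss is at most $e^{-c_{\rm on}t+o(T)}$ at all per-item budgets $t\le T$ simultaneously, with high probability. Here $c_{\rm on}$ is the positive root of
$$q\,e^{-2c/(2q-1)}+(1-q)\,e^{2c/(2q-1)}=e^{-c}.$$
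- We give a variant without partial results that attains the larger exponent $c_{\rm off}$.
- We prove that both exponents are optimal among all adaptive algorithms, for budgets below $(\ln N)/c_{\rm on}$ and $(\ln N)/c_{\rm off}$ respectively.
- We show that $c_{\rm on}$ also limits the final result of any algorithm that, like BetaTopK, allows an item $h=o(T)$ comparisons per iteration. This limit is attained when $T/\ln T\ll h\ll T$ and the comparisons within an iteration may be adaptive.
- We deduce sharp thresholds for exact selection.

## 2 RELATED WORK

Feige, Raghavan, Peleg and Upfal [7] determined the order of the total number of noisy comparisons needed for selection. Sharp constants for the total are known for sorting [10] and for the maximum [14]. Gap-dependent bounds for top-K selection appear in [11, 13]. Goldberger and Rudi [9] recently gave an asymptotically optimal fixed-confidence algorithm for latent utility models. These results do not limit how often one item is used.

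The largest number of comparisons involving one item was named *fragile complexity* by Afshani et al. [2], who study it without noise. With noise, tournaments in which each player plays once per round have been studied for finding the best player [1, 7]. For non-adaptive designs with dN comparisons, the error of median partition decays only polynomially in d [4]. Chen, Gao and Zhang [5] obtain sharp top-K error exponents for a non-adaptive design in the Bradley–Terry–Luce model. To our knowledge, the optimal exponent and the exact-selection threshold under a per-item budget were not known, with or without partial results.

Our algorithm borrows several ideas. Bracketing the boundary by sampled pivots is due to Floyd and Rivest [8]. Random walks that undo their own mistakes appear in [7]. Checking a tentatively sorted list through its adjacent pairs appears in [10]. We estimate ranks with the shuffling procedure of [12].

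## 3 TOP-K SELECTION WITH A PER-ITEM BUDGET

### 3.1 Definitions and Problem Settings

The N items have distinct qualities $r_i\ge0$, and $I_K$ denotes the best K of them. We assume $\alpha N\le K\le(1-\alpha)N$ for a fixed $\alpha>0$. Following [12], a set U of K items has
$$\mathrm{Loss}(U)=\frac{\sum_{i\in I_K}r_i-\sum_{i\in U}r_i}{\sum_{i\in I_K}r_i}.$$
The *position* of item i is $z_i=K+\frac12-\mathrm{rank}(i)$, so $i\in I_K$ exactly when $z_i>0$.

Each comparison is correct with a fixed probability $q\in(1/2,1)$, independently of all others, including repetitions of the same pair. Algorithms may be randomized and fully adaptive, and they know N, K, q and T. The *load* of an item is the number of comparisons it has taken part in. We consider three constraints, each of which must hold on every run.

- An *offline* algorithm keeps all loads at most T and outputs a set $U_T$.
- An *online* algorithm outputs $U_1,\dots,U_T$ in turn. All loads are at most t when $U_t$ is output.
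- An *h-paced* algorithm runs $\lfloor T/h\rfloor$ iterations, each adding at most h to any load. It outputs $U_{jh}$ after iteration j, and $U_T$ denotes its last output.

BetaTopK is h-paced, and a tournament with one game per player per round is 1-paced.

Throughout, $N,T\to\infty$ with $T=O(\ln N)$. The budget T may grow arbitrarily slowly.

### 3.2 Algorithm Foundations

Put $p=1-q$, $\gamma=q-p$, $\lambda=\ln(q/p)$, and
$$\psi(\mu)=\ln(qe^{-\mu}+pe^{\mu})=-c_{\rm off}+\ln\cosh(\mu-\lambda/2).$$
Note that $\psi(\mu)=\psi(\lambda-\mu)$.

**Lemma 3.1.** *We have $2c_{\rm off}<\gamma\lambda<4c_{\rm off}$. The equation $\psi(\mu)=-\gamma\mu/2$ has a unique positive root $\mu^*$, and $\lambda/2<\mu^*<\lambda$. The number $c_{\rm on}=\gamma\mu^*/2=-\psi(\mu^*)$ is smaller than $c_{\rm off}$, and $c_{\rm off}/c_{\rm on}\to3/2$ as $q\to1$.*

*Proof.* The first claim follows by comparing the series
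$$c_{\rm off}=\sum_{j\ge1}\frac{\gamma^{2j}}{2j},\qquad \gamma\lambda=\sum_{j\ge1}\frac{2\gamma^{2j}}{2j-1}.$$
The function $\psi(\mu)+\gamma\mu/2$ is strictly convex and vanishes at 0. It is negative at $\lambda/2$ by the first claim, and positive at $\lambda$. This locates $\mu^*$. Since $\lambda/2$ is the unique minimizer of $\psi$, we get $c_{\rm on}<c_{\rm off}$.

As $q\to1$, we have $c_{\rm off}=\lambda/2+O(1)$ and $c_{\rm on}=\lambda-\mu^*+O(1)$. Since $\mu^*=2c_{\rm on}/\gamma$, this gives $c_{\rm on}\sim\lambda/3$. ∎

The algorithm combines two mechanisms.

The first is a *ladder* of pools of opponents, called landmarks, which approach the boundary geometrically from both sides. An item whose score stays inconclusive moves to pools closer to the boundary.

The pools cannot serve all items for long. The second mechanism therefore arranges the items that look decided in short sorted *chains*, where each item is tested against its neighbor. Only the first member of a chain needs a pool.

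### 3.3 The LadderTopK Algorithm

Fix $0<c<c_{\rm on}$. Implicit constants may depend on q, α and c. The notation is:

- $\mu=\mu^*$ and $\nu=\lambda-\mu\le\mu$.
- $\gamma'<\gamma$: a constant with $2c<\mu\gamma'$.
- $B=\lceil\ln^2T\rceil$, $g=\lceil\gamma'B\rceil$ and $\Delta=4T/\sqrt B$.
- $w_k=e^{-k}\min(K,N-K)/3$: the scale of phase k.
- $m=\lfloor\min\{c(T-\Delta),\ \ln(w_0/T^{10})\}\rfloor$: the last phase. Thus $w_m\ge T^{10}$.
- $S_i$, $n_i$, $\ell_i$: the *score*, *clock* and *level* of item i.
- $X_i=cn_i-\mu|S_i|$: the *index* of item i.
- $P_k^+$, $P_k^-$: pools whose intended position ranges are $[w_k,2w_k]$ and $[-2w_k,-w_k]$.

Scores and clocks change only where stated. An item is *free* when it is not in a chain.

> **Algorithm 1: LadderTopK**
>
> Set all scores, clocks and levels to 0. Let $A_0$ contain all items. For each phase $k=0,\dots,m$:
>
> 1. **Pools.** Build $P_k^\pm$ from $A_k$.
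> 2. **Chains.** If $k\ge1$, form chains from $C_{k-1}$. Every existing chain plays rounds until it breaks or its common clock n satisfies $cn\ge k+B$.
> 3. **Walks.** Every free item i repeats the following *step* while $X_i<k+1$ and $cn_i<k+B$:
>    - Set $\ell_i\leftarrow\max(\ell_i,\lfloor X_i\rfloor)$.
>    - Compare i with a draw from $P^+_{\ell_i}$ if $S_i\ge0$, and from $P^-_{\ell_i}$ otherwise.
>    - Add 1 to $S_i$ for a win and $-1$ for a loss. Add 1 to $n_i$.
> 4. **Classification.** Let $A_{k+1}=\{i:X_i\ge k+1\}$. Accept the items outside $A_{k+1}$ with positive score. Output them, padded or truncated to size K.
> 5. **Cohort.** Let $C_k=(A_0\cap\dots\cap A_k)\setminus A_{k+1}$. Set $\ell_i\leftarrow k+1$ for $i\in C_k$.
>
> If $w_m<eT^{10}$ and $|A_{m+1}|\le T^{11}$, the last output is padded with the best items of $A_{m+1}$, found by a final sort.

The final sort uses Batcher's network [3], which sorts n items in $O(\log^2n)$ layers of disjoint comparators. Each comparator is decided by a majority of B comparisons. The other procedures are as follows.

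**Building pools.** An item that has been a seed at least $T/B^{3/2}$ times is *barred*. Every other item of $A_k$ becomes a seed independently with probability $B^{-2}$. We shuffle the seeds into a cycle B times, and each time compare every seed with its successor.

Let $f_x$ be the fraction of its B successors that beat seed x. Let $K'$ be K minus the number of items outside $A_k$ with positive score. Put
$$\hat z_x=K'-|A_k|\,(f_x-p)/\gamma .$$
A seed that has never been in a pool joins $P_k^\pm$ if $\pm\hat z_x\in[1.2w_k,1.8w_k]$.

**Drawing from a pool.** A member is *exhausted* once it has been drawn $T/\sqrt B$ times. A draw is uniform among the unexhausted members other than the drawing item. The algorithm *aborts* if a new pool has fewer than $w_k/(10B^2)$ members, or if half of some pool is exhausted. After an abort its outputs are arbitrary.

**Forming chains.** Split $C_j$ by the sign of the score, and split each part into groups of size $B^3$. Leftover items are *released*, that is, left free for good. Sort each group by comparing every pair B times and counting majority wins.

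A positive group becomes a chain $x_1,x_2,\dots$ in increasing order. The *opponent* of $x_a$ is $x_{a-1}$, and the opponents of $x_1$ are draws from $P^+_{j+1}$. A *block* of a member consists of B comparisons with its opponent. It *succeeds* if wins exceed losses by at least g. Negative chains are the mirror image.

**Playing a round.** Every member plays one block. If all blocks succeed, every member adds g to $|S_i|$ and 2B to $n_i$. Otherwise the round is discarded, the chain *breaks*, and its members are released.

All items of $C_j$ have clock $\lceil(j+B)/c\rceil$, so a chain does have a common clock. An item joins at most one chain. At the end of phase k,
$$cn_i\ge k+B\quad\text{and}\quad S_i\ne0\qquad\text{for all }i\notin A_{k+1}.\tag{1}$$

**Theorem 3.2.** *There is an online algorithm such that, for all qualities, with probability $1-o(1)$,*
$$\mathrm{Loss}(U_t)\le e^{-c_{\rm on}t+o(T)}\qquad\text{for all }t\le T.$$
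*If $T/\ln T\ll h\ll T$, there is an h-paced algorithm whose outputs satisfy the same bound.*

The proof occupies the rest of this subsection.

**Lemma 3.3 (loads).** *For large T, on every run, all loads after phase k are at most $k/c+\Delta$. Any d consecutive phases add at most $d/c+\Delta$ to a load.*

*Proof.* After phase k every clock lies between $k/c$ and $k/c+O(B)$. The clock accounts for all steps and all successful rounds. The remaining load of an item is at most:

- $2T/\sqrt B+2B$ as a seed;
- $T/\sqrt B+1$ as a landmark;
- $O(B^4)$ for sorting and for one discarded round.

These terms and the $O(B)$ term sum to at most Δ. ∎

**Conventions.** A quantity is *negligible* if it is $e^{-\Omega(B)}$. It remains so after multiplication by any power of T. A score is *wrong* if its sign is opposite to that of $z_i$.

For $0\le k\le m+1$, phase k is *ready* if the following hold at its start. The start of phase $m+1$ means the end of phase m.

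- **(R1)** $|A_k|\le C_1w_k$.
- **(R2)** At most $w_k/T$ items outside $A_k$ have a wrong score.
- **(R3)** At most $w_k/T$ items with $|z_i|<w_{k-1}$ are outside $A_k$.
- **(R4)** At most $w_k/T$ items of $A_k$ are barred.
- **(R5)** At most $w_k/T$ items with $|z_i|\le2w_k$ are in earlier pools.

The constant $C_1\ge3/\alpha$ is chosen in Lemma 3.5, whose other constants do not depend on it. Phase 0 is ready.

The run *fails* if it aborts, if a phase is not ready, or if more than a fraction $1/T$ of a new pool lies outside its intended range. **In the analysis we stop the run at its first failure.** All events and counts below refer to the stopped run. In that run, every draw lies in its intended range with conditional probability at least $1-3/T$. Put $q'=q-3/T$ and $p'=1-q'$.

Choose a constant $\theta>1$ such that
$$\theta c+\psi(\theta\mu)<0,\qquad \theta c+\psi(\theta\nu)<0,\tag{2}$$
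$$\theta(2c+\nu\gamma')<\lambda\gamma'.\tag{3}$$
This is possible because all three inequalities hold at $\theta=1$. The *potential* of item i is
$$V_i=\begin{cases}\exp\big(\theta(cn_i+\nu|S_i|)\big)&\text{if its score is wrong,}\\ \exp(\theta X_i)&\text{otherwise.}\end{cases}$$
In both cases $V_i\ge e^{\theta X_i}$.

Call a step *favorable* if it moves the score in the direction of $z_i$ with conditional probability at least $q'$. For large T, a favorable step does not increase $V_i$ in expectation. Indeed, the expected factor is at most $e^{\theta c}(q'e^{-\theta a}+p'e^{\theta a})$, with $a=\nu$ for a wrong score and $a=\mu$ otherwise. At $S_i=0$ this uses $\nu\le\mu$. By (2), the factor is below 1.

Finally, call an item *misled* if it joins some cohort $C_j$ with a wrong score or with $|z_i|<w_j$.

**Lemma 3.4 (chains).** *Condition on the history up to the formation of a chain.*

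*(a) The index of a member does not increase while it is in the chain.*

*(b) For a member with a wrong score, the largest potential reached in the chain has expectation at most twice its potential on entry.*

*(c) A correctly sorted chain with no misled member breaks with negligible probability.*

*Proof.* A successful round changes the index by $2cB-\mu g<0$, which gives (a).

For (b), take a positive chain, and consider its first member with negative position. Its opponent is either a member with positive position or a draw from a positive pool. It therefore wins each comparison with conditional probability at most $p'$. By the gambler's ruin bound, each of its blocks succeeds with conditional probability at most $(p'/q')^g$. The expected largest potential of any wrong member, divided by its potential on entry, is thus at most
$$\sum_{s\ge0}\Big(e^{\theta(2cB+\nu g)}(p'/q')^g\Big)^s .$$
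By (3) the ratio of this series is negligible, so the sum is at most 2.

For (c), let the chain be positive and come from $C_j$. All members have positions at least $w_j>2w_{j+1}$. Each of them therefore beats its opponent with conditional probability at least $q'$. Since $\gamma'<\gamma$, a block fails with negligible probability, and there are $O(B^3T)$ blocks.

Negative chains are symmetric. ∎

Put $\pi_i(k)=\min\{1,(w_k/|z_i|)^\theta\}$. Since $\theta>1$, we have $\sum_i\pi_i(k)=O(w_k)$.

**Lemma 3.5 (walks).** *There are constants C and $C_1$ such that:*

*(a) The index of item i ever reaches k with probability at most $C\pi_i(k)$.*

*(b) Item i ends phase k outside $A_{k+1}$ with a wrong score with probability at most $Ce^{-B}\pi_i(k)$.*

*(c) Each item is misled with negligible probability.*

*(d) $|A_0\cap\dots\cap A_k|\le C_1w_k/2$, except with negligible probability.*

*Proof.* Let κ be the least integer $j\ge0$ with $2w_j<|z_i|$. Then $e^{\kappa-k}=O(w_k/|z_i|)$. Call i *active* once $\ell_i\ge\kappa$. A step is favorable if i is active or its score is wrong. Let $Z_i=V_i$ in these two cases, and let $Z_i=0$ otherwise.

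Outside a chain, $Z_i$ is a supermartingale apart from two kinds of upward jumps.

- *The item becomes active while its score is not wrong.* This happens at most once. Its previous step, if any, started from an index below κ. So the jump is at most $e^{\theta(\kappa+c+\mu)}$.
- *An inactive item steps from score 0 to a wrong score.* Before this step $cn_i=X_i<\kappa$, and the jump is $e^{\theta(cn_i+c+\nu)}$. Each clock value occurs at most once, so these jumps are bounded by a geometric series.

On every run, the jumps therefore total at most some fixed $\Lambda_i=O(e^{\theta\kappa})$. The process
$$W_i=Z_i+\Lambda_i-(\text{sum of the jumps so far})$$
starts at $\Lambda_i$, dominates $Z_i$, and is a supermartingale before and after the stay in a chain. By Lemma 3.4(a,b), that stay at most doubles its expectation. Hence $\mathbb E Z_i=O(e^{\theta\kappa})$ at every stopping time.

Through phase k, every step starts from an index below $k+1$. For stopping times up to the end of that phase, the same argument gives $\mathbb E Z_i=O(e^{\theta\min(\kappa,k)})$.

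(a) If $k\le\kappa+c+\mu$, the claim holds for large C. Otherwise the item is active when its index first reaches k, and then $Z_i\ge e^{\theta k}$. Apply Markov's inequality.

(b) By (1), the event implies $Z_i\ge e^{\theta(k+B)}$ at the end of phase k. Apply Markov's inequality again.

(c) Wrong scores are covered by (b). Suppose that $|z_i|<w_j$. Before joining $C_j$, the item meets only pools of levels at most j. From a nonzero score, it therefore steps toward 0 with probability at least $q'$. Joining $C_j$ requires $|S_i|>(B-1)/\mu$. Each of its $O(T)$ excursions from 0 reaches this height with negligible probability. Sum over j.

(d) Stop each $W_i$ when the index of i reaches k or i joins a cohort. A step affects only one of these processes, and no other operation increases them. Any product of them is therefore a supermartingale.

As in (a), a given set J lies in $A_0\cap\dots\cap A_k$ with probability at most $\prod_{i\in J}C\pi_i(k)$. Here we apply the product argument only to the items with $C\pi_i(k)<1$. Summing over all sets of size s, the intersection has at least s items with probability at most $(O(w_k))^s/s!$. For $s=\lceil C_1w_k/2\rceil$ and large $C_1$, this is at most $2^{-s}$. ∎

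We shall use one consequence repeatedly. Suppose that each item has a certain property with probability at most a negligible ε. The expected number of items that have the property and whose index ever reaches k is then at most
$$\sum_i\min\{\varepsilon,C\pi_i(k)\}=O(\varepsilon^{1-1/\theta}w_k).\tag{4}$$
This is a negligible multiple of $w_k$.

**Lemma 3.6 (released items).** *Let $Y_k$ count the released items of $C_0\cup\dots\cup C_{k-1}$ whose level or index ever reaches k. Then $\mathbb EY_k=O(w_k/T^9)$.*

*Proof.* An item of $C_j$ is released only in one of four cases: it is left over, its chain contains a misled item, its chain is sorted incorrectly, or its chain breaks although Lemma 3.4(c) applies.

There are at most $2B^3$ leftovers. Since $C_j\subseteq A_j$, Lemma 3.5(a) gives $\mathbb E|C_j|=O(w_j)$. By (4), the expected number of misled items in $C_j$ is a negligible multiple of $w_j$. A group is sorted incorrectly with negligible probability. As $w_j\ge T^{10}$, the expected number of items released from $C_j$ is at most $w_j/T^9$.

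A released item of $C_j$ that is not misled is active, and has potential at most $e^{\theta(j+1)}$ on release. All its later steps are favorable. Its level or index therefore reaches $k>j$ with conditional probability at most $e^{\theta(j+1-k)}$. Such items contribute at most
$$\sum_{j<k}T^{-9}w_j\,e^{\theta(j+1-k)}=O(w_k/T^9).$$
Every misled item counted by $Y_k$ has reached index $k-1$, so (4) bounds the remaining contribution. ∎

**Lemma 3.7.** *The run fails with probability $o(1)$.*

*Proof.* We show that each kind of failure has probability $O(T^{-8})$ for each k. There are $O(T)$ values of k. Write $w=w_k$.

*Pool construction.* Suppose that phase k is ready. For $x\in A_k$, let $a(x)$ count the better items of $A_k$, and put $y_x=K'-a(x)$. By (R2), $K'$ is within $w/T$ of $|A_k\cap I_K|$. Together with (R3), this gives:

- $y_x=z_x+o(w)$ if $|z_x|<w_{k-1}=ew$;
- $|y_x|\ge ew-o(w)$ otherwise.

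By (R1) and (R3), $|A_k|=\Theta(w)$. By (R4) and Chernoff's bound, the following hold except with negligible probability. There are $(|A_k|+o(w))/B^2$ seeds, and for every x there are $(a(x)+o(w))/B^2$ seeds better than x.

Given such a set of seeds, $f_x$ is an average of B independent indicators with mean $p+\gamma a(x)/|A_k|+o(1)$. By Hoeffding's inequality, $|\hat z_x-y_x|>w/10$ has negligible probability. Call x *inaccurate* in that case. By Markov's inequality, at most $w/T^2$ seeds are inaccurate, except with negligible probability.

An accurate seed that joins a pool lies in its intended range. Conversely, by (R3)–(R5), at least $0.19w$ items with position in $[1.4w,1.6w]$ are in $A_k$, are not barred, and are in no earlier pool. Except with negligible probability, at least $0.15w/B^2$ of them are seeds, and the accurate ones join $P_k^+$. The same holds for $P_k^-$. So both pools have the required size and purity.

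*Readiness.* Each condition follows from an earlier bound and Markov's inequality.

- (R1) follows from Lemmas 3.5(d) and 3.6, since $|A_k|\le|A_0\cap\dots\cap A_k|+Y_k$.
- (R2) follows from Lemma 3.5(b).
- (R3) follows from Lemma 3.5(c). There are $O(w)$ items with $|z_i|<w_{k-1}$, and those outside $A_k$ are misled.
- For (R4), an item has $O(T)$ chances to become a seed, each of probability at most $B^{-2}$. It is thus barred with negligible probability, and (4) applies.
- For (R5), there are $O(w)$ items with $|z_i|\le2w$. Each can enter an earlier pool only as an inaccurate seed.

*Exhaustion.* Draws from $P_k^\pm$ have three sources.

- Items of $A_0\cap\dots\cap A_k$ make $O(B)$ draws each in phase k, since they start it with $cn_i\ge k$.
- The first members of the $O(w/B^3)$ chains formed from $C_{k-1}$ make $O(T)$ draws each.
- Items counted by $Y_k$ make $O(T)$ draws each.

Except with probability $O(T^{-8})$, we have $Y_k\le w/T$. The total is then $O(wT/B^3)$. Exhausting half a pool takes at least $wT/(20B^{5/2})$ draws, which is more for large T. ∎

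**Proof of Theorem 3.2.** If phase $k+1$ is ready, then (R2) and (R3) imply that at most K items are accepted in phase k. The output then contains all of them.

By Lemma 3.5(a,b), an item $i\in I_K$ ends phase k unaccepted with probability $O(\pi_i(k))$. On $I_K$, the quantity $\pi_i(k)$ is non-increasing in $r_i$. Chebyshev's sum inequality therefore bounds the expected unaccepted fraction of the top-K quality by
$$O\Big(\frac1K\sum_{i\in I_K}\pi_i(k)\Big)=O(e^{-k}).$$
By Markov's inequality and Lemma 3.7, with probability $1-o(1)$,
$$\text{the output of phase }k\text{ has loss at most }T^2e^{-k}\quad\text{for all }k\le m.\tag{5}$$

Now suppose that $m=\lfloor\ln(w_0/T^{10})\rfloor$. By Lemma 3.5(b), the expected number of wrong scores outside $A_{m+1}$ is $O(e^{-B}T^{10})$. By (R1) the final sort is performed, and it errs with negligible probability. Hence, with probability $1-o(1)$,
$$\text{the last output is exactly }I_K\quad\text{when }m=\lfloor\ln(w_0/T^{10})\rfloor.\tag{6}$$

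For $t\ge\Delta$, let $U_t$ be the output of phase $\min\{m,\lfloor c(t-\Delta)\rfloor\}$. For $t<\Delta$, let it be arbitrary. Lemma 3.3 shows that this is an online algorithm. By (5) and (6), its loss is at most $e^{-ct+O(T/\ln T)}$ for all t.

For the paced algorithm, put $\lfloor c(h-\Delta)\rfloor=(1-o(1))ch$ phases in each iteration, and apply Lemma 3.3 again.

Since $c<c_{\rm on}$ was arbitrary, we may let c tend to $c_{\rm on}$ sufficiently slowly. ∎

### 3.4 Optimizing LadderTopK for the Final Result

In Algorithm 1, a chain member serves as an opponent before its own status is settled. If its luck turns, the comparisons spent on its neighbor are no longer available to it. When no partial results are needed, we can postpone this service.

Fix $0<c<c_{\rm off}$ and put $\mu=\nu=\lambda/2$. By Lemma 3.1, there is $\gamma'<\gamma$ with $c<\mu\gamma'$.

> **Algorithm 2: Offline LadderTopK**
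>
> Run Algorithm 1, but process each chain completely as soon as it is formed. Let n be its clock, and let J be the least integer with $c(n+2JB)\ge m+B$. For $a=1,2,\dots$ in turn:
>
> 1. Member $x_a$ plays blocks until one fails or J succeed.
> 2. If J succeed, $x_a$ *retires*. It keeps its score and adds $2JB$ to its clock. It is never free again and is excluded from all later sets $A_k$.
> 3. If a block fails after s successes, $x_a$ adds $sg$ to $|S_{x_a}|$ and $sB$ to its clock. The chain breaks, and its unretired members are released.

**Theorem 3.8.** *There is an offline algorithm such that, for all qualities, with probability $1-o(1)$,*
$$\mathrm{Loss}(U_T)\le e^{-c_{\rm off}T+o(T)}.$$

*Proof.* A retired member plays J blocks of its own and at most J blocks as an opponent. Its clock covers both. As in Lemma 3.3, all final loads are at most $m/c+\Delta\le T$. Property (1) still holds, and the first member of a chain still makes $O(T)$ draws.

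Choose $\theta>1$ satisfying (2) and, in place of (3),
$$\theta(c+\nu\gamma')<\lambda\gamma'.\tag{7}$$
We ignore the index of a retired item. If its score is not wrong, we set its potential to 0.

We now check Lemma 3.4. Part (a) holds because $cB-\mu g<0$. The proof of (c) is unchanged.

For (b), suppose that a wrong member completes s successful blocks. Its potential is multiplied by at most $e^{s\theta(cB+\nu g)}$. This includes retirement, since $2cB\le cB+\nu g$. The first wrong member of the chain must also have completed at least s successful blocks, which has probability at most $(p'/q')^{gs}$. By (7), the resulting geometric series is again at most 2.

The proofs of Lemmas 3.5–3.7 and of (5) and (6) use no other properties of the chains. So the last output is either exact or has loss at most $T^2e^{-\lfloor c(T-\Delta)\rfloor}$. Let c tend to $c_{\rm off}$ sufficiently slowly. ∎

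## 4 EVALUATION

We evaluate the algorithms analytically, first by their loss and then by the number of comparisons per item needed for exact selection.

### 4.1 Loss Evaluation: Matching Lower Bounds

**Theorem 4.1.** *Fix $\beta>0$. For every algorithm, there is an assignment of the qualities $1,\dots,N$ to the items for which the following hold with probability $1-o(1)$.*

*(a) If the algorithm is offline and $c_{\rm off}T\le(1-\beta)\ln N$, then*
$$\mathrm{Loss}(U_T)\ge e^{-c_{\rm off}T-O(\ln T)}.$$

*(b) If it is online and $c_{\rm on}T\le(1-\beta)\ln N$, then*
$$\mathrm{Loss}(U_t)\ge e^{-c_{\rm on}t-O(T^{2/3})}$$
*for some $t\in[\rho T,T]$, where $\rho>0$ depends only on q.*

*(c) If it is h-paced with $h=o(T)$ and $c_{\rm on}T\le(1-\beta)\ln N$, then*
$$\mathrm{Loss}(U_T)\ge e^{-c_{\rm on}T-o(T)}.$$

*Proof.* We construct a random instance in which each comparison uses the budget of two items but gives information about only one. Averaging then yields a fixed assignment. We may fix the algorithm's coins.

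**The instance.** Number the items $1,\dots,N$, give each a label $b_i=\pm1$, and order them by the value $b_i\cdot i$. When $i>j$, item i is better than j exactly when $b_i=1$. So their comparison is a noisy reading of $b_i$ alone.

Give each item i an infinite *tape* of independent readings, each equal to $b_i$ with probability q. A comparison reads the next entry on the tape of its higher-numbered item. Let $v_i$ be the number of entries read on tape i, let the *tally* of i be their sum, and let $L_i$ be the load of i. At all times,
$$\sum_iL_i=2\sum_iv_i.\tag{8}$$

We take the labels independent, with $\Pr(b_i=1)=K/N$. At the end we condition on exactly K labels being positive, so that $I_K=\{i:b_i=1\}$. This event has probability at least $1/(N+1)$. All exceptional events below have probability $\exp(-N^{\Omega(1)})$, so they remain unlikely after conditioning.

By Hoeffding's inequality and the independence of the tapes, all but $N/T^4$ items satisfy
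$$|\text{tally of }i|\le\gamma v_i+T^{2/3}\quad\text{at all times}.\tag{9}$$

For $x\in[0,1]$, let $D(x)$ be the Kullback–Leibler divergence of Bernoulli$((1-x)/2)$ from Bernoulli$(q)$. It is increasing, and $D(x)=\sup_\mu(\mu x-\psi(\mu))$. Put $x^*=\psi'(\mu^*)$, which lies in $(0,1)$ by Lemma 3.1. Then
$$D(0)=c_{\rm off},\qquad D(x^*)=\mu^*x^*-\psi(\mu^*)=c_{\rm on}(1+2x^*/\gamma).\tag{10}$$

**Claim.** *Suppose that, at some moment, the transcript determines a set G of at least $N/T^3$ items, numbers $0\le S\le n\le T$ with n a positive integer, and which present or future output U is considered. Suppose that:*

- *every item of G has tally at most S in absolute value;*
- *at most n further entries of each of their tapes are read before U is output;*
- *$nD(S/n)\le(1-\beta/2)\ln N$.*

*Then, outside an exceptional event, $\mathrm{Loss}(U)\ge e^{-nD(S/n)-O(\ln T)}$.*

To prove the claim, first remove from G the items numbered at most $N/(2T^3)$. A transcript specifies a prefix of each tape, so the items remain independent given the transcript. Reveal the next n entries for every item of G, and reveal everything about the other items. This determines U.

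Call an item of G *tied* if its extended tally lies in $\{-1,0,1\}$. Given the transcript, the label of an item agrees with the sign of its old tally with probability at least α, with either sign allowed at 0. By Stirling's formula and the monotonicity of D, the items of G are tied independently, each with probability at least $e^{-nD(S/n)-O(\ln T)}$.

Given all that was revealed, the labels in G are still independent. A tied item has posterior odds within a factor $e^\lambda$ of $K/(N-K)$. So U misclassifies it with probability bounded away from 0. Two applications of Chernoff's bound show that U misclassifies at least
$$Ne^{-nD(S/n)-O(\ln T)}\ge N^{\beta/3}$$
items of G.

Outside an exceptional event, each label occurs $\Omega(N/T^3)$ times among the first $N/(2T^3)$ items. Every item of G then has $|z_i|=\Omega(N/T^3)$. With qualities $1,\dots,N$, the numerator of the loss equals $\sum_{i\in U\triangle I_K}|z_i|$, and the denominator is at most $N^2$. This proves the claim.

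**Part (a).** Apply the claim at the start, with all items, $S=0$ and $n=T$.

**Part (b).** Put $\rho=x^*/2$ and $s=\lceil\rho T\rceil$, and consider the moment when $U_s$ is output. The integers $L_i-2v_i$ are at most s, and they sum to 0 by (8). Hence at least $N/(s+1)$ of them are non-negative. By (9) and the pigeonhole principle, there is a value $v\le s/2$ for which
$$G=\{i:\ v_i=v,\ \ L_i\ge2v,\ \ |\text{tally of }i|\le\gamma v+T^{2/3}\}$$
has at least $N/T^3$ members. Put
$$S=\gamma v+T^{2/3},\qquad n=\lceil S/x^*\rceil,\qquad t=\max\{s,\,2v+n\}.$$
Then $s\le t\le\frac34T+o(T)$. Before $U_t$ is output, an item of G takes part in at most n further comparisons. By (10),
$$nD(S/n)\le nD(x^*)=c_{\rm on}(n+2v)+O(T^{2/3})\le c_{\rm on}t+O(T^{2/3}).$$
The claim gives (b).

**Part (c).** Choose a multiple s of h with $s=2x^*T/(\gamma+2x^*)+O(h)$, and consider the end of iteration $s/h$. By (8), the average of the $v_i$ is at most $s/2$. So at least $N/(s/2+1)$ items have $v_i\le s/2+1$.

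By (9), at least $N/T^3$ items therefore have tally at most $S=\gamma(s/2+1)+T^{2/3}$ in absolute value. Pacing leaves each of them at most $n=T-s$ further comparisons. We have $S/n\to x^*$, so (10) gives $nD(S/n)=c_{\rm on}T+o(T)$. The claim gives (c). ∎

### 4.2 Evaluation: Number of Comparisons per Item

**Corollary 4.2.** *Fix $\beta>0$.*

*(a) With $T=\lceil(1+\beta)(\ln N)/c_{\rm off}\rceil$, an offline algorithm finds $I_K$ with probability $1-o(1)$. With $T=\lfloor(1-\beta)(\ln N)/c_{\rm off}\rfloor$, every offline algorithm has worst-case success probability $o(1)$.*

*(b) For h-paced algorithms, the same holds with $c_{\rm on}$ in place of $c_{\rm off}$. The upper bound assumes $\ln N/\ln\ln N\ll h\ll\ln N$. The lower bound holds for every $h=o(\ln N)$.*

*Proof.* For the upper bounds, take c close enough to the relevant exponent that $m=\lfloor\ln(w_0/T^{10})\rfloor$ and all phases are completed. Then apply (6). The lower bounds follow from Theorem 4.1(a,c), since an output with positive loss differs from $I_K$. ∎

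These upper bounds extend to every K. It suffices to add N fictitious items above all others and N below, and to simulate their comparisons.

Table 1 compares the thresholds with the cost of a global ranking. Gu and Xu [10] prove that sorting with error probability $o(1)$ needs
$$(1-o(1))\Big(\frac1{\ln2+q\ln q+p\ln p}+\frac1{\gamma\lambda}\Big)N\ln N$$
comparisons in expectation. Each comparison involves two items, so the per-item budget must be at least $2/N$ times this number.

**Table 1: Comparisons per item, as multiples of ln N**

| Task | q = 0.6 | q = 0.7 | q = 0.8 | q = 0.9 | q = 0.99 |
|---|---|---|---|---|---|
| Top-K, offline ($1/c_{\rm off}$) | 48.99 | 11.47 | 4.48 | 1.96 | 0.62 |
| Top-K, paced ($1/c_{\rm on}$) | 49.00 | 11.48 | 4.50 | 2.00 | 0.70 |
| Global ranking (lower bound) | 123.99 | 30.21 | 12.78 | 6.57 | 3.58 |

At these accuracies, selection is cheaper than ranking by a factor of at least 2.5. The price of partial results is about 2% at $q=0.9$ and about 13% at $q=0.99$. It tends to 50% as $q\to1$.

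## 5 CONCLUSION

For a crowd of known constant accuracy and K a constant fraction of N, we have determined the optimal exponent of the selection loss under a per-item budget. When only the final result matters, comparisons achieve the same exponent as direct questions about membership in the top K. Requiring the best guarantee at every intermediate budget, or spending the budget in small installments, lowers the exponent to $c_{\rm on}$. The reason is that items must then serve as opponents before their own status is settled.

The results are asymptotic, and the lower-order terms of LadderTopK are too large for direct use at small budgets. The sharp thresholds for $K=N^a$ with $a<1$ remain open. So does the optimal exponent for a constant number of comparisons per iteration, where we prove only that it is at most $c_{\rm on}$.

## REFERENCES

[1] M. Adler, P. Gemmell, M. Harchol-Balter, R. M. Karp, and C. Kenyon. 1994. Selection in the Presence of Noise: The Design of Playoff Systems. In *SODA*.

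[2] P. Afshani, R. Fagerberg, D. Hammer, R. Jacob, I. Kostitsyna, U. Meyer, M. Penschuck, and N. Sitchinava. 2019. Fragile Complexity of Comparison-Based Algorithms. In *ESA*. arXiv:1901.02857.

[3] K. E. Batcher. 1968. Sorting Networks and Their Applications. In *AFIPS Spring Joint Computer Conference*.

[4] M. Braverman, J. Mao, and S. M. Weinberg. 2016. Parallel Algorithms for Select and Partition with Noisy Comparisons. In *STOC*.

[5] P. Chen, C. Gao, and A. Y. Zhang. 2022. Partial Recovery for Top-k Ranking: Optimality of MLE and Suboptimality of the Spectral Method. *Annals of Statistics* 50.

[6] H. Chernoff. 1952. A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations. *Annals of Mathematical Statistics* 23.

[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. 1994. Computing with Noisy Information. *SIAM Journal on Computing* 23.

[8] R. W. Floyd and R. L. Rivest. 1975. Expected Time Bounds for Selection. *Communications of the ACM* 18.

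[9] M. Goldberger and N. Rudi. 2026. Optimal Top-k Identification from Pairwise Comparisons. arXiv:2607.08979.

[10] Y. Gu and Y. Xu. 2023. Optimal Bounds for Noisy Sorting. In *STOC*. arXiv:2302.12440.

[11] R. Heckel, M. Simchowitz, K. Ramchandran, and M. J. Wainwright. 2018. Approximate Ranking from Pairwise Comparisons. In *AISTATS*.

[12] S. Liang and L. de Alfaro. 2020. Online Top-K Selection in Crowdsourcing Environments. In *ICCDE*.

[13] W. Ren, J. Liu, and N. B. Shroff. 2020. The Sample Complexity of Best-k Items Selection from Pairwise Comparisons. In *ICML*.

[14] B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, and L. Wang. 2024. Noisy Computing of the OR and MAX Functions. *IEEE Journal on Selected Areas in Information Theory* 5.
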